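\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\textbf{Asymptotic Normality of Spatial Functional
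$k$-Nearest-Neighbour Regression without Mixing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Bouka} studies functional $k$-nearest-neighbour ($k$-NN) regression at
$n$ sites of $\Z^d$ without any mixing condition. The covariates are controlled
only in pairs, with a decay exponent $\alpha$. The errors are sub-Gaussian with
respect to their own covariance, which decays with exponent $\alpha_\eps$. We
ask whether these hypotheses force a Gaussian limit law.

For stationary errors and $k\asymp n^\kappa$, $0<\kappa<1$, we prove that the
stochastic error of the estimator obeys the classical central limit theorem,
for all such fields, if and only if $\kappa<\alpha_\eps/d$ and
$\kappa\le 1/2+\alpha/d$. Past the second threshold, normality can fail even
with uncorrelated errors.

The proof rests on a structure theorem. For every isotropic strictly
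sub-Gaussian vector in $\R^M$ there is a list of $O(M)$ directions such that
every marginal almost orthogonal to each of them is almost Gaussian. This is a
Lindeberg theorem that assumes no independence. For this class of vectors it
strengthens Sudakov's theorem, which controls only the measure of the
exceptional directions.
\end{abstract}

\section{Introduction}

When a scalar response is regressed on a curve, a simple nonparametric estimate
at a target curve $x$ is the average response over the $k$ nearest neighbours
of $x$ \citep{FV,BFV}. A confidence interval around this estimate calls for its
limit law.

For dependent observations, limit theorems for local averages usually rest on a
mixing condition \citep{Masry}, or on a representation of the errors through
Gaussian or independent variables \citep{CM,MW}. \citet{Bouka} uses neither. In
that paper the covariate field enters through the covariance of two
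neighbourhood indicators, and the Laplace transform of the error field is
dominated by that of the Gaussian field \emph{with the same covariance}. The
latter property is called strict sub-Gaussianity \citep{BK,BCG24}. It serves
there to obtain tail bounds.

Our question is whether these two hypotheses already contain a central limit
theorem. Each looks too weak. Pairwise independence does not imply asymptotic
normality \citep{Janson}, and the sample mean of a stationary strictly
sub-Gaussian white noise need not be asymptotically normal
(Remark~\ref{rem:haar}).

The closest earlier results concern randomly weighted sums. By \citet{Sudakov}
and \citet{DF}, an isotropic vector with concentrated norm has almost Gaussian
marginals in most directions. \citet{BCG20} obtain rates under a second-order
correlation condition. \citet{Bobkov} treats sums over uniformly random sets of
indices, and \citet{DT} treat ergodic fields sampled at independent random
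sites. These results use the full randomness of the weights. A neighbour set
that is controlled only in pairs may take just polynomially many values, and
these theorems do not prevent all of them from being exceptional.

We prove three results.
\begin{enumerate}
\item[(i)] The non-Gaussian directions of an isotropic strictly sub-Gaussian
vector in $\R^M$ lie in $O(M)$ spherical caps, of a fixed angular radius less
than $\pi/2$ (Theorem~\ref{th:inverse}).
\item[(ii)] Suppose that the errors are stationary and that their memory does
not affect the variance of the estimator. Then the estimator is asymptotically
normal for every $k\to\infty$ with $k=o(n)$ if $\alpha>d/2$, and for
$k=O(n^{1/2+\alpha/d})$ if $\alpha<d/2$ (Theorem~\ref{th:clt}).
\item[(iii)] The last bound is optimal up to a factor $\sqrt{\log n}$
(Theorem~\ref{th:sharp}). This settles the question for every power
$k\asymp n^\kappa$, the critical one included.
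\end{enumerate}

Three mechanisms drive the proof of (i).
\begin{enumerate}
\item A small amount of information can barely move the mean of a sub-Gaussian
vector, as in \citet{RZ}. Under strict sub-Gaussianity it can barely move the
covariance either.
\item An average over many almost orthogonal directions can be recovered from a
very noisy copy of the vector. This idea is borrowed from the lower bound of
\citet{KT} for locally decodable codes. It is also related to the
low-complexity gradients of \citet{CD}.
\item Together these facts give the differential equation of the Gaussian
characteristic function, as in the method of Stein and \citet{Tikhomirov}.
\end{enumerate}

Section~\ref{s:frame} fixes the model. Section~\ref{s:dir} proves the structure
theorem, Section~\ref{s:clt} derives the limit law, and Section~\ref{s:sharp}
treats sharpness. Section~\ref{s:end} lists what remains open. Two longer
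proofs are placed in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Spatial Functional Framework and Standing Assumptions}\label{s:frame}

Let $\mathcal H$ be a separable Hilbert space and fix $x\in\mathcal H$. On
$\Lambda=\{1,\dots,L\}^d$, with $n=L^d$, we observe $X_t\in\mathcal H$ and
$Y_t=r(X_t)+\eps_t$. Let $\NN$ be the set of the $k=k_n$ sites whose covariates
are closest to $x$. The estimator and its stochastic error are
\[
\widehat r(x)=\frac1k\sum_{t\in\NN}Y_t,\qquad V_n=\frac1k\sum_{t\in\NN}\eps_t .
\]
Put $F_x(h)=\P(\|X_0-x\|\le h)$. We write $|\cdot|$ and $\ip\cdot\cdot$ for
Euclidean and $\ell^2$ norms and inner products. For finitely supported weights
$u,u':\Z^d\to\R$, let
\[
\eps(u)=\sum_tu_t\eps_t,\qquad \ip u{u'}_c=\E[\eps(u)\eps(u')],\qquad
\|u\|_c^2=\ip uu_c,\qquad u^z_t=u_{t-z}.
\]

\begin{assumption}[Pairwise Control of the Covariates]\label{a:X}
The field $X$ is strictly stationary, and the distances $\|X_t-x\|$ are almost
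surely distinct. The distribution function $F_x$ is continuous, and positive on
$(0,\infty)$. There are $\alpha,C_Z,h_0>0$ such that, for $h\le h_0$ and
$t\ne t'$,
\[
\big|\Cov(\1_{\{\|X_t-x\|\le h\}},\1_{\{\|X_{t'}-x\|\le h\}})\big|
\le C_ZF_x(h)^2(1+|t-t'|)^{-\alpha}.
\]
\end{assumption}

\begin{assumption}[Strictly Sub-Gaussian Errors]\label{a:eps}
The field $\eps$ is centred, strictly stationary and independent of $X$. Its
covariance $c$ satisfies $c(0)=\sigma^2>0$ and
$|c(z)|\le\sigma^2(1+|z|)^{-\alpha_\eps}$ for some $\alpha_\eps>0$. For all
finitely supported $u$,
\begin{equation}\label{eq:ssg}
\E e^{\eps(u)}\le e^{\|u\|_c^2/2}.
\end{equation}
\end{assumption}

\begin{assumption}[Local Regularity]\label{a:r}
The function $r$ is $s$-H\"older near $x$, and $F_x(h)\asymp h^{d_f}$ as
$h\to0$.
\end{assumption}

These are the hypotheses of \citet{Bouka}, except that strict stationarity is
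stated there only for $X$. Remark~\ref{rem:nonstat} gives a result that does
not require it of $\eps$. Assumption~\ref{a:r} is used only for the bias. As in
that paper, $\rho_a(n)$ equals $n^{-a/d}$, $n^{-1}\log n$ or $n^{-1}$ according
as $a<d$, $a=d$ or $a>d$. Thus
\begin{equation}\label{eq:rho}
\sum_{|z|_\infty<L}(1+|z|)^{-a}=O(n\rho_a(n)).
\end{equation}

\begin{remark}[The Sample Mean Can Be Non-Gaussian]\label{rem:haar}
Let $d=1$. Take nested partitions of $\Z$ into intervals of lengths $2^j$, in
uniformly random position, and let $\{g\}$ be the associated Haar basis of
$\ell^2(\Z)$. Put $\eps=\sum_g\zeta_gg$ with independent random signs
$\zeta_g$. This field is stationary and uncorrelated, and it satisfies
\eqref{eq:ssg} because $\cosh y\le e^{y^2/2}$. At most two Haar functions of
length $2^j$ have a nonzero sum over $\{1,\dots,n\}$, and each such sum is at
most $2^{-j/2}\min(2^j,n)$ in modulus. Hence
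$|\eps_1+\dots+\eps_n|\le C\sqrt n$ almost surely.
\end{remark}

\section{Non-Gaussian Directions of Strictly Sub-Gaussian Vectors}\label{s:dir}

Call a random vector $\xi\in\R^m$ \emph{admissible} if
\[
\E\,\xi\xi^T=\Id\qquad\text{and}\qquad
\E e^{\ip a\xi}\le e^{|a|^2/2}\quad\text{for all }a\in\R^m.
\]
This property is preserved by orthogonal projection onto a subspace, and by
appending independent standard Gaussian coordinates. We write $I(\cdot\,;\cdot)$
for mutual information. We use its chain rule, the data processing inequality,
and the Gaussian channel bound
\begin{equation}\label{eq:channel}
I(\xi;\xi+\lambda G)\le\frac m2\log(1+\lambda^{-2})\le\frac m{2\lambda^2},
\end{equation}
where $G$ is an independent standard Gaussian vector \citep{CT}.

\begin{lemma}[Conditioning on Little Information]\label{lem:info}
Let $\xi\in\R^m$ be admissible and let $Z$ be a random vector. Put
$I=I(\xi;Z)$, $\mu_Z=\E[\xi\mid Z]$ and $C_Z=\E[\xi\xi^T\mid Z]$. For
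$0<\tau\le1$,
\[
\E|\mu_Z|^2\le2I,\qquad
\E\tr\big(C_Z-(1+\tau)\Id\big)_+\le\frac{4I}\tau,\qquad
\E\|C_Z-\Id\|_{\mathrm{tr}}\le2\tau m+\frac{8I}\tau,
\]
where $\|\cdot\|_{\mathrm{tr}}$ is the trace norm.
\end{lemma}

\begin{proof}
Fix a value of $Z$. Let $\nu$ be the conditional law of $\xi$, and let $D$ be
its relative entropy with respect to the law of $\xi$, so that $\E D=I$. We use
the variational inequality $\int g\,d\nu\le D+\log\E e^{g(\xi)}$. The choice
$g=\ip{\mu_Z}\cdot$ gives $|\mu_Z|^2\le2D$.

Next let $\Pi$, of rank $q$, be the spectral projection of $C_Z$ on
$(1+\tau,\infty)$, and put $b=\tau/(1+\tau)$. Gaussian linearization, as in
\citet{HKZ}, gives
\[
\E e^{b|\Pi\xi|^2/2}=\E e^{\sqrt b\,\ip{\Pi G}\xi}\le(1-b)^{-q/2}\le e^{q\tau/2}.
\]
Hence $b\tr(\Pi C_Z)\le2D+q\tau$, that is,
$\tr(\Pi C_Z)-q(1+\tau)\le2D/b\le4D/\tau$. This is the second bound. Finally
$\E\tr(C_Z-\Id)=0$, so $\E\|C_Z-\Id\|_{\mathrm{tr}}=2\E\tr(C_Z-\Id)_+$, and the
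third bound follows from the second.
\end{proof}

\subsection{Directions Spread Evenly over the Space}

\begin{lemma}[Conditional Normality at One Scale]\label{lem:one}
Given $\theta\in\R$, $K\ge1$ and $\delta>0$, there is $\beta>0$ with the
following property in every dimension $m$. Let $\xi\in\R^m$ be admissible and
let $I(\xi;Z)\le\beta m$. Let $\pi$ be a finitely supported probability measure
on the unit ball of $\R^m$ such that
\[
\int vv^T\,d\pi\preceq\frac Km\Id,\qquad
\iint|\ip v{v'}|^3\,d\pi\,d\pi\le\frac\beta m .
\]
Then
\[
\int\E\Big|\E\big[e^{\ii\theta\ip v\xi}\mid Z\big]-e^{-\theta^2|v|^2/2}\Big|
\,d\pi(v)\le\delta .
\]
\end{lemma}

\begin{proof}
Let $|\vartheta|\le|\theta|$, and let $f(v,Z)$ be any complex function with
$|f|\le1$. Put
\[
\varphi(v)=f(v,Z)e^{\ii\vartheta\ip v\xi},\qquad
\Phi=\int v\varphi\,d\pi,\qquad A=\int vv^T\varphi\,d\pi .
\]
By Cauchy--Schwarz, $|\Phi|\le\sqrt{K/m}$ and $\|A\|_{\mathrm{op}}\le K/m$. We
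show that
\begin{equation}\label{eq:stein}
\Delta:=\E[\xi^T\Phi]-\ii\vartheta\,\E\tr A
=\int\E\Big[f\cdot\big(\ip v\xi-\ii\vartheta|v|^2\big)
e^{\ii\vartheta\ip v\xi}\Big]d\pi
\end{equation}
is small, uniformly in $f$ and $\vartheta$. The parameters $\lambda\ge1$ and
$\tau\in(0,1)$ are chosen at the end.

\paragraph{Step 1: The matrix $A$ carries little information.}
Consider the map $T\psi=\int vv^T\psi\,d\pi$ from $L^2(\pi)$ to the matrices
with the Hilbert--Schmidt norm. The kernel of $T^*T$ is $\ip v{v'}^2$, so the
fourth powers of the singular values of $T$ sum to
$\iint\ip v{v'}^4\le\beta/m$. At most $\beta m/\tau^4$ singular values
therefore exceed $\tau/\sqrt m$.

So the set $\mathcal A=\{T\psi:|\psi|\le1\}$ lies within $\tau/\sqrt m$ of a
complex subspace of dimension at most $\beta m/\tau^4$. It also lies in the ball
of radius $K/\sqrt m$. Take a maximal $3\tau/\sqrt m$-separated subset of
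$\mathcal A$. Its projection on the subspace is $\tau/\sqrt m$-separated, so it
has at most $(3K/\tau)^{2\beta m/\tau^4}$ points. Let $\widetilde A$ be a point
of this net nearest to $A$. Then
\begin{equation}\label{eq:net}
\|A-\widetilde A\|_{\mathrm{HS}}\le\frac{3\tau}{\sqrt m},\qquad
|\tr A-\tr\widetilde A|\le3\tau,\qquad
\|\widetilde A\|_{\mathrm{op}}\le\frac Km .
\end{equation}
Let $G$ be standard Gaussian and independent of $(\xi,Z)$. Put
$\xi^*=\xi+\lambda G$ and $Z^*=(Z,\widetilde A,\xi^*)$. Since $\xi^*$ is
independent of $(Z,\widetilde A)$ given $\xi$, the chain rule and
\eqref{eq:channel} give
\[
I(\xi;Z^*)\le\iota m,\qquad
\iota:=\beta+\frac{2\beta}{\tau^4}\log\frac{3K}\tau+\frac1{2\lambda^2}.
\]

\paragraph{Step 2: Recovery from the noisy copy.}
Define $r_v$ by
\[
\exp\big(\ii\vartheta\lambda\ip vG+\tfrac12\vartheta^2\lambda^2|v|^2\big)
=1+\ii\vartheta\lambda\ip vG+r_v .
\]
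Then $\E\,r_v\overline{r_{v'}}=e^y-1-y$ with $y=\vartheta^2\lambda^2\ip v{v'}$.
The vector
\[
\Phi^*=\int vf\exp\big(\ii\vartheta\ip v{\xi^*}
+\tfrac12\vartheta^2\lambda^2|v|^2\big)\,d\pi
\]
is a function of $Z^*$. It equals $\Phi+\ii\vartheta\lambda AG+R$, where
$R=\int v\varphi r_v\,d\pi$ satisfies
\[
\E|R|^2\le C_\lambda\iint|\ip v{v'}|^3\le\frac{C_\lambda\beta}m,\qquad
C_\lambda=(\theta\lambda)^4e^{\theta^2\lambda^2}.
\]
Put $\Psi=\Phi-\ii\vartheta\widetilde A\xi$ and
$\Psi^*=\Phi^*-\ii\vartheta\widetilde A\xi^*$. Then $\Psi^*$ is a function of
$Z^*$, and $\Psi^*-\Psi=\ii\vartheta\lambda(A-\widetilde A)G+R$. By
\eqref{eq:net},
\[
\sqrt m\,\|\Psi^*-\Psi\|_{L^2}\le e_0:=3|\theta|\lambda\tau+\sqrt{C_\lambda\beta},
\qquad\sqrt m\,\|\Psi\|_{L^2}\le(1+|\theta|)K .
\]

\paragraph{Step 3: The Gaussian differential equation.}
Suppose that $\iota\le1$. We have $\E[\xi^T\Psi^*]=\E[\mu_{Z^*}^T\Psi^*]$ and
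$\E[\xi^T\widetilde A\xi]=\E\tr(\widetilde AC_{Z^*})$. Lemma~\ref{lem:info},
with $\sqrt\iota$ as its parameter, gives
\[
|\E[\xi^T\Psi]|\le e_0+\sqrt{2\iota}\,\big((1+|\theta|)K+e_0\big),\qquad
\big|\E[\xi^T\widetilde A\xi]-\E\tr\widetilde A\big|\le10K\sqrt\iota .
\]
Therefore
\[
|\Delta|\le e_0+\sqrt{2\iota}\,\big((1+|\theta|)K+e_0\big)
+|\theta|\big(10K\sqrt\iota+3\tau\big).
\]
Choose $\lambda$ large, then $\tau$ small, then $\beta$ small. This makes
$\iota\le1$ and $|\Delta|\le\delta/(1+|\theta|)$.

Let $\chi_v(\vartheta)=\E[e^{\ii\vartheta\ip v\xi}\mid Z]$. Optimizing over $f$
in \eqref{eq:stein} gives
$\int\E\big|\chi_v'+\vartheta|v|^2\chi_v\big|\,d\pi\le\delta/(1+|\theta|)$. The
lemma follows from
\[
\chi_v(\theta)-e^{-\theta^2|v|^2/2}
=\int_0^\theta e^{-(\theta^2-\vartheta^2)|v|^2/2}
\big(\chi_v'(\vartheta)+\vartheta|v|^2\chi_v(\vartheta)\big)\,d\vartheta .
\qedhere
\]
\end{proof}

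\subsection{Arbitrary Families of Directions}

For a unit vector $v$, put
$D_\theta(v)=|\E e^{\ii\theta\ip v\xi}-e^{-\theta^2/2}|$. The next statement
removes the bound on $\int vv^T\,d\pi$. It is proved in Appendix~\ref{app:A}.

\begin{proposition}[Normality on Average]\label{prop:avg}
Given $\theta\in\R$ and $\delta>0$, there is $\eta\in(0,1)$ with the following
property in every dimension $M$. Let $\xi\in\R^M$ be admissible, and let $\pi$
be a finitely supported probability measure on the unit sphere with
\begin{equation}\label{eq:caps}
\pi\{v:|\ip vw|>\eta\}\le\eta/M\qquad\text{whenever }|w|\le1 .
\end{equation}
Then $\int D_\theta\,d\pi\le\delta$.
\end{proposition}

Let $d_K(W)$ be the Kolmogorov distance between the law of $W$ and $N(0,1)$.

\begin{theorem}[Linearly Many Non-Gaussian Directions]\label{th:inverse}
For every $\delta>0$ there is $\eta>0$ such that the following holds. For every
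$M$ and every admissible $\xi\in\R^M$, there is a set $\mathcal W$ of at most
$M/\eta$ unit vectors such that every unit vector $v$ with
\[
|\ip vw|\le\eta\quad\text{for all }w\in\mathcal W
\]
satisfies $d_K(\ip v\xi)\le\delta$.
\end{theorem}

\begin{proof}
Characteristic functions of variables with $\E W^2=1$ are $1$-Lipschitz. By
L\'evy's continuity theorem there are thus a finite set $\Theta$ and
$\delta'>0$, depending only on $\delta$, such that
$\max_{\theta\in\Theta}D_\theta(v)\le\delta'$ implies
$d_K(\ip v\xi)\le\delta$. Let $\eta_0$ be the least of the constants that
Proposition~\ref{prop:avg} provides for $\delta'$ and $\theta\in\Theta$.

For $\theta\in\Theta$, let $\mathcal W_\theta$ be a maximal set of unit vectors
with $D_\theta>\delta'$ whose pairwise inner products are at most $\eta_0^2/2$
in modulus. It is finite by compactness. Suppose that $q$ of its elements
satisfy $|\ip vw|>\eta_0$ for some $w$ with $|w|\le1$. Adding them with
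suitable signs gives $q^2\eta_0^2\le q+q^2\eta_0^2/2$, so $q\le2/\eta_0^2$.

If $|\mathcal W_\theta|\ge2M/\eta_0^3$, the uniform measure on
$\mathcal W_\theta$ would satisfy \eqref{eq:caps} with $\eta_0$, contradicting
Proposition~\ref{prop:avg}. Hence $|\mathcal W_\theta|<2M/\eta_0^3$. By
maximality, every unit vector $v$ with $D_\theta(v)>\delta'$ has
$|\ip vw|>\eta_0^2/2$ for some $w\in\mathcal W_\theta$. Take
$\mathcal W=\bigcup_\theta\mathcal W_\theta$ and $\eta=\eta_0^3/(2|\Theta|)$.
\end{proof}

\begin{remark}[Optimality]
For independent coordinates one may take for $\mathcal W$ the coordinate basis,
by Lindeberg's theorem. For independent signs and small $\delta$, at least
$\eta^2M$ vectors are needed, so the order $M$ is exact. Strictness is needed
too. A standard Gaussian vector times an independent, bounded, non-constant
positive factor is sub-Gaussian, and all its marginals have the same
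non-Gaussian law.
\end{remark}

\section{Pointwise Asymptotic Normality}\label{s:clt}

A stationary field has only a bounded number of non-Gaussian directions per
site, and all sample sizes have to share them. This leads to a central limit
theorem whose hypotheses on the weights involve only covariances.

\begin{proposition}[Weighted Sums of a Stationary Field]\label{prop:weights}
Let $\eps$ be a centred strictly stationary field satisfying \eqref{eq:ssg}.
For each $n$, let $u_n$ be bounded random weights, independent of $\eps$ and
supported in a deterministic finite set, and let $u_n'$ be an independent copy.
Suppose that $\|u_n\|_c\to1$ in probability and that:
\begin{enumerate}
\item[(a)] $\sup_t|\ip{u_n}{\1_{\{t\}}}_c|$ is bounded by a deterministic
sequence tending to $0$;
\item[(b)] for each $\gamma>0$,
$\ \limsup_n\sum_{z\in\Z^d}\P\big(|\ip{u_n}{(u_n')^z}_c|>\gamma\big)<\infty$.
\end{enumerate}
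Then the Kolmogorov distance between $N(0,1)$ and the conditional law of
$\eps(u_n)$ given $u_n$ tends to $0$ in probability.
\end{proposition}

\begin{proof}
Otherwise there is $\delta>0$ such that $\P(u_n\in\mathcal B)\ge\delta$ for
infinitely many $n$, where
\[
\mathcal B=\big\{u:\ \tfrac12\le\|u\|_c\le2,\ \
d_K\big(\eps(u)/\|u\|_c\big)>\delta\big\}.
\]
By stationarity, $\mathcal B$ is invariant under translations. Take $\eta$ from
Theorem~\ref{th:inverse} and put $\gamma=\eta^2/8$. Let $C_0$ exceed the upper
limit in (b).

\paragraph{Step 1: Pooling many sample sizes.}
Fix $J$. By (a) and the boundedness of each $u_n$, we can choose
$n_1<\dots<n_J$ among the above indices so that, for $j\ne j'$, every translate
of $u_{n_j}$ and every translate of $u'_{n_{j'}}$ have $c$-inner product at most
$\gamma$. We also require the sums in (b) to be at most $C_0$ at these indices.

Choose a cube $Q$ and a set $T$ of at least $|Q|/2$ shifts such that all
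$u_{n_j}^z$ with $z\in T$ are supported in $Q$. Let $U=u_{n_j}^z$ with $(j,z)$
uniformly random, and let $U'$ be an independent copy of $U$. Then
$\P(U\in\mathcal B)\ge\delta$ and
\begin{equation}\label{eq:upper}
\P\big(\ip U{U'}_c>\gamma\big)\le\frac{C_0}{J|T|}\le\frac{2C_0}{J|Q|}.
\end{equation}

\paragraph{Step 2: Counting directions.}
An orthonormal basis of the span of $\{\eps_t:t\in Q\}$ in $L^2(\P)$ is an
admissible vector of dimension at most $|Q|$. By Theorem~\ref{th:inverse}, the
elements of $\mathcal B$ supported in $Q$ split into at most $2|Q|/\eta$
classes, on each of which $\ip uw_c>\eta/2$ for a fixed $w$ with $\|w\|_c=1$.
By Cauchy--Schwarz, $U$ and $U'$ fall in a common class with probability at
least $\delta^2\eta/(2|Q|)$.

Given that both lie in a specified class, they are independent with the same
law, so the conditional mean of $\ip U{U'}_c$ is at least $\eta^2/4$. This
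variable is at most $4$, so it exceeds $\gamma$ with conditional probability at
least $\eta^2/32$. Thus
\begin{equation}\label{eq:lower}
\P\big(\ip U{U'}_c>\gamma\big)\ge\frac{\delta^2\eta^3}{64|Q|},
\end{equation}
which contradicts \eqref{eq:upper} for large $J$.
\end{proof}

\begin{theorem}[Central Limit Theorem without Mixing]\label{th:clt}
Let Assumptions~\ref{a:X} and~\ref{a:eps} hold, and suppose that
\begin{equation}\label{eq:cond}
k_n\to\infty,\qquad k_n\,\rho_{\alpha_\eps}(n)\to0,\qquad
k_n^2\,\rho_{2\alpha}(n)=O(n).
\end{equation}
Then the Kolmogorov distance between $N(0,\sigma^2)$ and the conditional law of
$\sqrt{k_n}\,V_n$ given $X$ tends to $0$ in probability. In particular,
$\sqrt{k_n}\,V_n\Rightarrow N(0,\sigma^2)$.
\end{theorem}

The last condition in \eqref{eq:cond} always holds when $\alpha>d/2$, and hence
for pairwise independent covariates. When $\alpha<d/2$ it reads
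$k_n=O(n^{1/2+\alpha/d})$.

\begin{proof}
We may take $\sigma=1$. For weights $a$, put
$\Gamma(a)=\sum_{t\ne t'}|a_t||a_{t'}||t-t'|^{-\alpha_\eps}$. Then
$\big|\|a\|_c^2-|a|^2\big|\le\Gamma(a)$.

\paragraph{Part 1: Removal of the random radius.}
By \eqref{eq:cond}, $p=k/n\to0$. For large $n$ there are $h\le h^+\le h_0$ with
$F_x(h)=p$ and $F_x(h^+)=2p$. Let $Z_t$ and $Z_t^+$ be the indicators of
$\|X_t-x\|\le h$ and $\|X_t-x\|\le h^+$. By Assumption~\ref{a:X} and
\eqref{eq:rho}, their sums over $\Lambda$ have means $k$ and $2k$ and variances
$O(k+k^2\rho_\alpha(n))=o(k^2)$. The sets $\NN$ and $\{t\in\Lambda:Z_t=1\}$ are
nested, so they differ by $o_P(k)$ sites. With probability tending to one, both
lie in $\{t:Z_t^+=1\}$.

Define weights supported on $\Lambda$ by
\[
w=\frac{\1_\NN}{\sqrt k},\qquad u_t=\frac{Z_t-p}{\sqrt k},\qquad
a_t^+=\frac{Z_t^++p}{\sqrt k}.
\]
Then $\sqrt k\,V_n=\eps(w)$ and $|w-u|=o_P(1)$. For $t\ne t'$ we have
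$\E\,a_t^+a_{t'}^+\le Cp^2/k$, so $\E\Gamma(a^+)=O(k\rho_{\alpha_\eps}(n))\to0$.
With probability tending to one, both $|u_t|$ and $|w_t-u_t|$ are at most
$a_t^+$ for all $t$. Hence, in probability,
\[
\|w-u\|_c\to0,\qquad|u|\to1,\qquad\Gamma(u)\to0,\qquad\|u\|_c\to1 .
\]
Choose $\gamma_n\to0$ with $\P(\Gamma(u)>\gamma_n)\to0$. Call weights $a$
\emph{regular} if $|a|^2\le2$ and $\Gamma(a)\le\gamma_n$. Let $u_n=u$ if $u$ is
regular, and $u_n=0$ otherwise. It suffices to check conditions (a) and (b) of
Proposition~\ref{prop:weights} for $u_n$.

\paragraph{Part 2: Only short lags of the error covariance matter.}
For $R\ge1$ the kernel $\phi_R(y)=(R^2+|y|^2)^{-\alpha_\eps/2}$ is a mixture of
Gaussian kernels, hence positive definite. It satisfies
$|c(y)|\le C\phi_R(y)$ for $|y|>R$. For regular $a$,
\[
\sum_{t,t'}|a_t||a_{t'}|\phi_R(t-t')\le2R^{-\alpha_\eps}+\gamma_n .
\]
The Cauchy--Schwarz inequality for this kernel gives, for all regular $a$ and
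$b$,
\begin{equation}\label{eq:short}
\Big|\ip ab_c-\sum_{|y|\le R}c(y)\ip a{b^y}\Big|
\le C\big(R^{-\alpha_\eps}+\gamma_n\big),
\end{equation}
with $C$ independent of $R$. Take $a=u_n$ and $b=\1_{\{t\}}$. Then
$|\ip{u_n}{\1_{\{t\}}}_c|\le C(R^dk^{-1/2}+R^{-\alpha_\eps}+\gamma_n)$, and (a)
follows on letting $R$ grow slowly.

\paragraph{Part 3: Counting the correlated translates.}
Fix $\gamma>0$. Choose $R$ so that the right side of \eqref{eq:short} is at
most $\gamma/2$ for large $n$. Let $u'$ be an independent copy of $u$. If
$|\ip{u_n}{(u_n')^z}_c|>\gamma$, then
$|\ip u{(u')^{z+y}}|>\gamma/(2(2R+1)^d)$ for some $|y|\le R$. By Chebyshev's
inequality, the sum in (b) is at most a constant times
\[
\sum_z\E\ip u{(u')^z}^2=\sum_yg(y)^2,\qquad g(y):=\sum_t\E\,u_tu_{t+y}.
\]
Here $g(0)\le1$, and $g(y)=0$ for $|y|_\infty\ge L$. For $y\ne0$,
Assumption~\ref{a:X} gives $|g(y)|\le C_Zp(1+|y|)^{-\alpha}$. By
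\eqref{eq:rho} and \eqref{eq:cond},
\[
\sum_yg(y)^2\le1+Cp^2n\rho_{2\alpha}(n)=1+\frac{Ck^2\rho_{2\alpha}(n)}n=O(1).
\qedhere
\]
\end{proof}

\begin{corollary}[Validity of the Usual Confidence Interval]
Suppose in addition that Assumption~\ref{a:r} holds and that
$k_n=o(n^{2s/(2s+d_f)})$. Put
$\widehat\sigma^2=k^{-1}\sum_{t\in\NN}(Y_t-\widehat r(x))^2$. Then
\[
\sqrt{k_n}\,\big(\widehat r(x)-r(x)\big)/\widehat\sigma\Rightarrow N(0,1).
\]
\end{corollary}

\begin{proof}
By Part 1 above,
$\max_{t\in\NN}|r(X_t)-r(x)|=O_P((k/n)^{s/d_f})=o_P(k^{-1/2})$. It remains to
show that $k^{-1}\sum_{t\in\NN}\eps_t^2\to\sigma^2$ in probability. Expanding
\eqref{eq:ssg} at the origin gives $\E\,\eps(a)^4\le3\|a\|_c^4$. Average this
over weights $a$ with independent standard Gaussian entries on $\NN$. The
result is
\[
\Var\Big(\sum_{t\in\NN}\eps_t^2\,\Big|\,X\Big)\le2\sum_{t,t'\in\NN}c(t-t')^2,
\]
which is $o(k^2)$ because $c$ vanishes at infinity.
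\end{proof}

\begin{remark}[Non-Stationary Errors]\label{rem:nonstat}
If $k_n=o(\sqrt n)$, Theorem~\ref{th:clt} also holds for non-stationary errors
with constant variance, the same covariance bound and \eqref{eq:ssg}. Use the
uncentred weights $Z_t/\sqrt k$, again set to zero when they are not regular.
Let $O_y=\sum Z_tZ'_{t-y}$, summed over $t$ with $t,t-y\in\Lambda$. Then
$\E\,O_y(O_y-1)\le Cn^2p^4$, so $\P(O_y>\gamma'k)=O(p^2)=o(1/n)$ for each
$\gamma'>0$. The far lags are bounded as in Part 2, and therefore
$\P(\ip{u_n}{u_n'}_c>\gamma)=o(1/n)$. If normality failed, this would
contradict \eqref{eq:lower} for $U=u_n$ and $Q=\Lambda$, whose proof does not
use stationarity.
\end{remark}

\section{Sharpness of the Condition on the Neighbourhood Size}\label{s:sharp}

The construction behind the next theorem is given in Appendix~\ref{app:B}. The
covariates and the errors are independent, but they are built from one
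deterministic list of frequencies.

\begin{theorem}[Failure of Normality with Uncorrelated Errors]\label{th:sharp}
Let $0<\alpha<d/2$ and $d_f>0$. Suppose that $k_n/n\to0$ and
\[
\limsup_{n}\frac{k_n}{n^{1/2+\alpha/d}\sqrt{\log n}}=\infty .
\]
Then there are fields satisfying Assumptions~\ref{a:X} and~\ref{a:eps}, with
$F_x(h)=h^{d_f}$ on $[0,1]$ and with uncorrelated errors of variance one, such
that $\sqrt{k_n}\,V_n$ converges along a subsequence to a non-Gaussian law.
\end{theorem}

\begin{corollary}[Exact Phase Diagram]
Let $\alpha,\alpha_\eps>0$ and $k_n\asymp n^\kappa$ with $0<\kappa<1$. Then
$\sqrt{k_n}\,V_n\Rightarrow N(0,\sigma^2)$ for all fields satisfying
Assumptions~\ref{a:X} and~\ref{a:eps} with these exponents if and only if
\[
\kappa<\frac{\alpha_\eps}d\qquad\text{and}\qquad\kappa\le\frac12+\frac\alpha d .
\]
\end{corollary}

\begin{proof}
The two inequalities imply \eqref{eq:cond}. The second is necessary by
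Theorem~\ref{th:sharp}. Suppose that $\kappa\ge\alpha_\eps/d$. Take Gaussian
errors with $c(z)=\sigma^2(1+|z|)^{-\alpha_\eps}$, which is a mixture of the
positive definite kernels $e^{-b|z|}$. Given $X$, the variable $\sqrt k\,V_n$
is centred Gaussian with variance at least
$\sigma^2\big(1+(k-1)(1+\sqrt d\,L)^{-\alpha_\eps}\big)$. This stays above
$\sigma^2$ by a fixed amount, so the limit cannot be $N(0,\sigma^2)$.
\end{proof}

For the rate-optimal choice $k_n\asymp n^{2s/(2s+d_f)}$ and short-range errors,
normality of the stochastic error is thus guaranteed exactly when
$\alpha/d\ge(2s-d_f)/(4s+2d_f)$. This holds for every $\alpha>0$ when
$d_f\ge2s$.

\section{Conclusions and Perspectives}\label{s:end}

Requiring the sub-Gaussian bound to hold with the true covariance leaves room
for only linearly many non-Gaussian directions. A pairwise condition on the
covariates is then enough to keep the neighbour set away from them, until $k_n$
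passes $n^{1/2+\alpha/d}$.

Two points remain open. For general sequences $k_n$, a factor $\sqrt{\log n}$
separates Theorems~\ref{th:clt} and~\ref{th:sharp}, and at $\alpha=d/2$ we do
not know what happens for $n/\sqrt{\log n}\ll k_n\ll n$. Also, the constant
$\eta$ in Theorem~\ref{th:inverse} comes from an iteration and is extremely
small, so our proof gives no useful rate of convergence.

\appendix
\section{Proof of Proposition~\ref{prop:avg}}\label{app:A}

\begin{proof}
Let $J\ge2$ be an integer. We find $\eta$, depending only on $J$ and $\theta$,
such that \eqref{eq:caps} implies $\int D_\theta\,d\pi\le C_\theta J^{-1/2}$.

\paragraph{Step 1: Smoothing and levels.}
The vector $\bar\xi=(\xi+G)/\sqrt2$ is admissible, and $D_\theta$ for $\xi$
equals $e^{\theta^2/2}$ times $D_{\sqrt2\theta}$ for $\bar\xi$. For an
orthogonal projection $P$, data processing gives
$I((\Id-P)\bar\xi;P\bar\xi)\le I(P\xi;P\bar\xi)$. After replacing $\xi$ by
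$\bar\xi$ and using \eqref{eq:channel}, we may assume that
\begin{equation}\label{eq:smooth}
I\big((\Id-P)\xi;P\xi\big)\le\tfrac12\operatorname{rank}P
\quad\text{for every }P .
\end{equation}

Let $s_1\ge s_2\ge\dots$ be the eigenvalues of $\int vv^T\,d\pi$, with $s_j=0$
for $j>M$. For $l\ge0$, \emph{level} $l$ is the span of the eigenvectors with
indices in $[2^l,2^{l+1})$. Write $v_l$ and $\xi_l$ for the components in level
$l$. For a set $B$ of levels, put $v_B=\sum_{l\in B}v_l$ and
$W_B=\ip{v_B}\xi$. With $\nu_l=2^ls_{2^l}$ we have
\begin{equation}\label{eq:levels}
\sum_l\nu_l\le2,\qquad\int v_lv_l^T\,d\pi\preceq\nu_l2^{-l}\,\Id .
\end{equation}

Starting from $a_1=1$, define constants for $1\le i\le3J^2$ as follows. Put
$b_i=J(2a_i+1)$ and $K_i=J^3b_i2^{b_i}$. Let $\beta_i$ be given by
Lemma~\ref{lem:one} for $\theta$, $K_i$ and accuracy $J^{-2}$. Choose an
integer $g_i$ with $2^{-g_i}\le\min(\beta_i,J^{-12})$, and put
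$a_{i+1}=2a_i+g_i$. Finally, take $\eta\in(0,1)$ with $2\eta K_i\le\beta_i$ for
all $i$.

For a level $\ell$, let $Z_{i,\ell}=(\xi_l)_{l<\ell-g_i}$. By
\eqref{eq:smooth},
\begin{equation}\label{eq:past}
I\big((\xi_l)_{l\ge\ell};Z_{i,\ell}\big)\le\tfrac12\,2^{\ell-g_i}.
\end{equation}

\paragraph{Step 2: Cutting each direction into separated blocks.}
Fix a unit vector $v$. Its \emph{cut points} are the first levels at which
$\sum_{l'\le l}|v_{l'}|^2$ reaches $j/J$, for $j=1,\dots,J$. An interval $B$ of
levels without a cut point has $|v_B|^2\le1/J$. Let $\varrho(l)$ be the
distance from $l$ to the set of cut points.

The intervals $(a_i,a_{i+1}]$ are disjoint. So at most $J^2$ of them contain
the distance between two cut points. For at most $J$ of them do the levels with
$\varrho(l)\in(a_i,a_{i+1}]$ carry more than $1/J$ of $|v|^2$. Let $i=i(v)$ be
an index for which neither happens.

The maximal intervals of $\{\varrho\le a_i\}$ are the \emph{short blocks}.
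There are at most $J$ of them, each of length at most $b_i$. The maximal
intervals of $\{\varrho>a_{i+1}\}$ are the \emph{light blocks}. Any two of them
have a cut point in between, so there are at most $J+1$, and each has
$|v_B|^2\le1/J$.

Distinct blocks are more than $g_i$ apart. For two short blocks, their cut
points are more than $a_i$ apart, hence more than $a_{i+1}=2a_i+g_i$ apart. In
the other cases this follows from the $1$-Lipschitz property of $\varrho$.

For a block $B$ with least element $\ell$, put
\[
\Delta_B=\E\Big|\E\big[e^{\ii\theta W_B}\mid Z_{i,\ell}\big]
-e^{-\theta^2|v_B|^2/2}\Big| .
\]
The variables $W_{B'}$ of the earlier blocks are functions of $Z_{i,\ell}$.
Discard the levels outside the blocks, and replace the blocks one at a time by
independent Gaussian variables, starting from the last. This gives
\begin{equation}\label{eq:tele}
D_\theta(v)\le C_\theta J^{-1/2}+\sum_B\Delta_B .
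\end{equation}

\paragraph{Step 3: Short blocks.}
Let $\pi_{i,\ell}$ be the $\pi$-probability that $i(v)=i$ and that $v$ has a
short block starting at $\ell$. It vanishes unless $2^\ell\le M$, and
$\sum_{i,\ell}\pi_{i,\ell}\le J$. By \eqref{eq:levels}, the sum of those
$\pi_{i,\ell}$ that are smaller than $J^{-3}(\nu_\ell+2^\ell/M)$ is at most
$12/J$. For the corresponding blocks we use $\Delta_B\le2$.

Fix any other pair $(i,\ell)$ with $2^\ell\le M$, and let $\pi'$ be the
conditional law of $v_B$ for the block in question. It lives in the levels
$\ell,\dots,\ell+b_i-1$. Append independent Gaussian coordinates to the
projection of $\xi$ on these levels, so that the dimension is exactly
$m=2^{\ell+b_i}$. Since
$\ip a{v_B}^2\le b_i\sum_{l\ge\ell}\ip{a_l}{v_l}^2$,
\[
\int vv^T\,d\pi'\preceq\frac{b_i\nu_\ell2^{-\ell}}{\pi_{i,\ell}}\,\Id
\preceq\frac{K_i}m\,\Id .
\]
There are at most $b_i$ possible blocks $B$, and $\ip{v_B}w=\ip v{w_B}$. So
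\eqref{eq:caps} gives, for $|w|\le1$,
\[
\pi'\{v:|\ip vw|>\eta\}\le\frac{b_i\eta}{M\pi_{i,\ell}}\le\frac{\eta K_i}m .
\]
Splitting according to whether $|\ip v{v'}|\le\eta$, we obtain
$\iint|\ip v{v'}|^3\,d\pi'd\pi'\le2\eta K_i/m\le\beta_i/m$. By
\eqref{eq:past}, the information carried by $Z_{i,\ell}$ is at most
$\beta_im$. Lemma~\ref{lem:one} shows that the conditional mean of $\Delta_B$
is at most $J^{-2}$. Altogether, the short blocks contribute $O(1/J)$ to the
integral of \eqref{eq:tele}.

\paragraph{Step 4: Light blocks.}
Apply Lemma~\ref{lem:info} to $(\xi_l)_{l\ge\ell}$ and $Z=Z_{i,\ell}$, with
$\tau=J^{-6}$. By \eqref{eq:past}, the positive semidefinite matrix
\[
Q_{i,\ell}=\E\big[\mu_Z\mu_Z^T+(C_Z-(1+\tau)\Id)_+\big]
\]
has trace at most $3\cdot2^\ell J^{-6}$. Put
\[
H(v)=4\sum_{i\le3J^2}\ \sum_{\ell\ge0}\ \sum_{l\ge\ell}
2^{(l-\ell)/2}\ip{v_l}{Q_{i,\ell}v_l}.
\]
By \eqref{eq:levels},
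\[
\int H\,d\pi\le36J^{-4}\sum_l\nu_l\sum_{\ell\le l}2^{-(l-\ell)/2}\le288J^{-4}.
\]
For a block $B$ starting at $\ell$, the Cauchy--Schwarz inequality gives
$\ip{v_B}{Q_{i,\ell}v_B}\le H(v)$. Hence
\[
\E\big|\E[W_B\mid Z]\big|\le\sqrt H,\qquad
\E\big|\E[W_B^2\mid Z]-|v_B|^2\big|
=2\E\big(\E[W_B^2\mid Z]-|v_B|^2\big)_+\le2\tau+2H .
\]
Also $\E|W_B|^3\le C|v_B|^3$. A Taylor expansion now gives
$\Delta_B\le C_\theta(\sqrt H+H+\tau+|v_B|^3)$. There are at most $J+1$ light
blocks, and the sum of $|v_B|^3$ over them is at most $J^{-1/2}$. So they
contribute $O(J^{-1/2})$ to the integral of \eqref{eq:tele}.
\end{proof}

\section{Proof of Theorem~\ref{th:sharp}}\label{app:B}

\begin{proof}
Along an increasing subsequence $n_j=L_j^d$, with $k_j=k_{n_j}$, put
\[
q_j=\lfloor n_j/k_j\rfloor,\qquad p_j=1/q_j,\qquad
R_j=\lceil9q_jL_j^{2\alpha}\log n_j\rceil .
\]
Then $n_jp_j/k_j\to1$. By hypothesis we can choose the subsequence so that
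$k_j\to\infty$ and, for $j\ge1$,
\begin{equation}\label{eq:scales}
\frac{R_jq_j}{n_j}\le2^{-j},\qquad p_j\le2^{-j},\qquad n_jp_{j+1}\le2^{-j},
\qquad\sum_j2^{d+1}n_j^{-2}<1 .
\end{equation}
Let the frequencies $\omega_{j,r}$, $1\le r\le R_j$, be independent and uniform
on $(\R/\Z)^d$. They will be frozen in Step 3. A \emph{$j$-grid} is a uniformly
shifted partition of $\Z^d$ into cubes of side $L_j$. All the random choices
below are independent.

\paragraph{Step 1: The covariate field.}
Take a $j$-grid. In each of its cubes, draw a uniform index $r\le R_j$ and a
uniform phase $\psi\in\R/\Z$, and keep the sites with
$\omega_{j,r}\cdot t+\psi\in[0,p_j)$ modulo one. For fixed frequencies, the
resulting set $S_j$ is stationary with density $p_j$.

The covariance of $\1_{S_j}$ at a lag $z\ne0$ vanishes if
$|z|_\infty\ge L_j$. Otherwise its modulus is at most
\[
\Big|\frac1{R_j}\sum_r\big(p_j-\|\omega_{j,r}\cdot z\|_{\R/\Z}\big)_+-p_j^2\Big| .
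\]
The summands are independent, lie in $[0,p_j]$ and have mean $p_j^2$. By
Chernoff's inequality, this quantity exceeds $p_j^2L_j^{-\alpha}$ with
probability at most $2\exp(-R_jp_jL_j^{-2\alpha}/3)\le2n_j^{-3}$. There are at
most $2^dn_j$ lags. By \eqref{eq:scales}, with positive probability the
frequencies are such that
\begin{equation}\label{eq:layer}
\big|\Cov(\1_{S_j}(0),\1_{S_j}(z))\big|\le Cp_j^2(1+|z|)^{-\alpha}
\quad\text{for all }j\text{ and }z\ne0 .
\end{equation}

Consider such frequencies, and let $S_0=\Z^d$. For $j\ge0$ give each
$t\in S_j$ an independent mark $T_{j,t}$, uniform on $(2^{-j-1},2^{-j})$, and
put $T_{j,t}=\infty$ for $t\notin S_j$. The variables $T_t=\min_jT_{j,t}$ are
almost surely distinct. Their distribution function $F$ is continuous and
strictly increasing on $[0,1]$. For a unit vector $e\in\mathcal H$, set
\[
X_t=x+F(T_t)^{1/d_f}e .
\]
Then $F_x(h)=h^{d_f}$ on $[0,1]$.

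Fix $y$ and let $\pi_j=\P(T_{j,0}\le y)$. By \eqref{eq:layer}, the indicators
of $T_{j,0}\le y$ and $T_{j,z}\le y$ have covariance at most
$C\pi_j^2(1+|z|)^{-\alpha}$ in modulus. Both $\P(T_0>y,T_z>y)$ and
$\P(T_0>y)^2$ are products over $j$ of factors in $[0,1]$. Comparing them
factor by factor gives
\[
\big|\Cov(\1_{\{T_0\le y\}},\1_{\{T_z\le y\}})\big|
\le C(1+|z|)^{-\alpha}\sum_j\pi_j^2 .
\]
Since $\sum_j\pi_j\le2$, we have
$F(y)\ge1-e^{-\sum_j\pi_j}\ge\frac13\sum_j\pi_j$. Assumption~\ref{a:X}
follows.

At sample size $n_j$, the sets $S_{j'}$ with $j'>j$ miss $\Lambda$ with
probability at least $1-2^{1-j}$. In that case $\NN$ and $S_j\cap\Lambda$ are
nested. By \eqref{eq:layer} and Chebyshev's inequality,
\begin{equation}\label{eq:half}
\P\big(|\NN\cap S_j|\ge k_j/2\big)\to1 .
\end{equation}

\paragraph{Step 2: A sparse family of directions.}
Take a second $j$-grid for each $j\ge1$, and uniform phases $\psi_{j,r}$. For
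$a\in\Z/q_j\Z$, let $B_{j,r,a}$ be the set of sites with
$\omega_{j,r}\cdot t+\psi_{j,r}\in[ap_j,(a+1)p_j)$ modulo one. Let
$\mathcal D_j$ be the indexed family of vectors
\[
u_{j,Q,r,a}=\frac{(\1_{B_{j,r,a}}-p_j)\,\1_Q}{\sqrt{n_jp_j}},
\]
where $Q$ runs over the cubes of the second grid. For fixed frequencies, the
joint law of these families is invariant under translations. Put
$\mathcal E(u)=\sum_{j'}\sum_{u'\in\mathcal D_{j'}}\ip u{u'}^2$.

Fix the grids and $u=u_{j,Q,r,a}$, and average over the frequencies and the
phases $\psi_{j',r'}$. We claim that
\begin{equation}\label{eq:energy}
\E\,\mathcal E(u)\le3 .
\end{equation}
The values $\omega_{j',r'}\cdot t+\psi_{j',r'}$ at different sites are pairwise
independent and uniform. So $\E\,u'u'^T$ is diagonal, with entries at most
$1/n_{j'}$ on the cube of $u'$ and zero elsewhere. The vectors with
$(j',r')\ne(j,r)$ are independent of $u$. They contribute at most
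$\E|u|^2\sum_{j'}R_{j'}q_{j'}/n_{j'}\le1$.

For $(j',r')=(j,r)$ only the cube $Q$ matters. The vectors
$b_a=\1_{Q\cap B_{j,r,a}}/\sqrt{n_jp_j}$ are orthogonal, and the
$u_{j,Q,r,a}$ are obtained from them by subtracting their average. The Gram
matrix of the latter is thus a compression of
$\operatorname{diag}(|b_a|^2)$, so its squared Hilbert--Schmidt norm is at most
$\sum_a|b_a|^4$. Pairwise independence gives $\E|b_a|^4\le2$. By cyclic
symmetry in $a$, these vectors contribute at most $2$. This proves
\eqref{eq:energy}.

\paragraph{Step 3: Freezing the frequencies.}
The two $j$-grids cut $\Lambda$ into at most $3^d$ boxes. On each box, $S_j$ is
contained in $Q\cap(B_{j,r,a}\cup B_{j,r,a+1})$, where $Q$ is a cube of the
second grid, $r$ is the index drawn in Step 1, and $a$ is determined by
$\psi_{j,r}-\psi$. As $\psi$ is uniform, $(Q,r,a)$ is independent of all the
frequencies and of the phases $\psi_{j',r'}$. Let $\mathcal U_j$ be the
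corresponding family of at most $2\cdot3^d$ vectors. By \eqref{eq:energy} and
Fatou's lemma,
\[
\liminf_j\ \E\Big[\sum_{u\in\mathcal U_j}\mathcal E(u)\,\Big|\,
\text{frequencies}\Big]<\infty\quad\text{almost surely}.
\]
Fix frequencies for which this and \eqref{eq:layer} both hold. From now on the
families $\mathcal D_j$ are independent of $X$.

Let $w_j=\1_\NN/\sqrt{k_j}$. On the event in \eqref{eq:half}, one of the sets
$Q\cap B_{j,r,a}$ above contains at least $k_j/(4\cdot3^d)$ sites of $\NN$. For
large $j$ the corresponding vector satisfies
$\ip{w_j}u\ge c_0:=1/(5\cdot3^d)$. By Markov's inequality there is $A<\infty$
such that, for infinitely many $j$,
\begin{equation}\label{eq:hit}
\P\big(\text{some }u\in\mathcal D_j\text{ has }\ip{w_j}u\ge c_0
\text{ and }\mathcal E(u)\le A\big)\ge\tfrac12 .
\end{equation}

\paragraph{Step 4: The error field.}
Put $\lambda=c_0^2/(4A)$. For each $J$, the operator
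$\mathcal F_J=\sum_{j\le J}\sum_{u\in\mathcal D_j}uu^T$ is bounded on
$\ell^2(\Z^d)$. Let $\mathcal T_J=(\Id+\lambda\mathcal F_J)^{-1/2}$. With a
Gaussian white noise $G$ and independent random signs $\zeta_u$, define
\[
\eps^{(J)}(a)=G(\mathcal T_Ja)
+\sqrt\lambda\sum_{j\le J}\sum_{u\in\mathcal D_j}\zeta_u\ip{\mathcal T_Ja}u .
\]
Given the families $\mathcal D_j$, this variable has variance $|a|^2$, and its
exponential has mean at most $e^{|a|^2/2}$. So $\eps^{(J)}$ is a stationary
uncorrelated field of variance one that satisfies \eqref{eq:ssg}. For $|a|=1$,
the conditional fourth moment equals
$3-2\lambda^2\sum_u\ip a{\mathcal T_Ju}^4$.

Since $(1-(1+y)^{-1/2})^2\le y$ for $y\ge0$, we have
$|u-\mathcal T_Ju|^2\le\lambda\mathcal E(u)$. On the event in \eqref{eq:hit} it
follows that $\ip{w_j}{\mathcal T_Ju}\ge c_0/2$. Hence, for the same infinitely
many $j$ and all $J\ge j$,
\begin{equation}\label{eq:fourth}
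\E\,\eps^{(J)}(w_j)^4\le3-\lambda^2(c_0/2)^4 .
\end{equation}

Let $\eps$ be a subsequential weak limit of the $\eps^{(J)}$ in $\R^{\Z^d}$,
taken independent of $X$. By the uniform sub-Gaussian bound, all mixed moments
converge. So $\eps$ is stationary, uncorrelated, of variance one, and satisfies
\eqref{eq:ssg}. Each $w_j$ takes finitely many values, so \eqref{eq:fourth}
holds for $\eps$ as well.

The variables $\sqrt{k_j}\,V_{n_j}=\eps(w_j)$ are uniformly sub-Gaussian. Along
a subsequence they converge in law, with their moments, to a variable of mean
zero, variance one and fourth moment less than $3$. This limit is not Gaussian.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bobkov(2004)]{Bobkov} S. G. Bobkov.
Concentration of normalized sums and a central limit theorem for noncorrelated
random variables. \emph{Annals of Probability}, 32, 2884--2907, 2004.
\bibitem[Bobkov et al.(2020)]{BCG20} S. G. Bobkov, G. P. Chistyakov and
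F. G\"otze. Normal approximation for weighted sums under a second-order
correlation condition. \emph{Annals of Probability}, 48, 1202--1219, 2020.
\bibitem[Bobkov et al.(2024)]{BCG24} S. G. Bobkov, G. P. Chistyakov and
F. G\"otze. Strictly subgaussian probability distributions.
\emph{Electronic Journal of Probability}, 29, 2024.
\bibitem[Bouka(2026)]{Bouka} S. Bouka.
Spatial functional $k$-nearest-neighbour regression under polynomial
dependence. arXiv:2610.02921, 2026.
\bibitem[Buldygin and Kozachenko(2000)]{BK} V. V. Buldygin and
Yu. V. Kozachenko. \emph{Metric Characterization of Random Variables and Random
Processes}. American Mathematical Society, 2000.
\bibitem[Burba et al.(2009)]{BFV} F. Burba, F. Ferraty and P. Vieu.
$k$-nearest neighbour method in functional nonparametric regression.
\emph{Journal of Nonparametric Statistics}, 21, 453--469, 2009.
\bibitem[Chatterjee and Dembo(2016)]{CD} S. Chatterjee and A. Dembo.
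Nonlinear large deviations. \emph{Advances in Mathematics}, 299, 396--450, 2016.
\bibitem[Cover and Thomas(2006)]{CT} T. M. Cover and J. A. Thomas.
\emph{Elements of Information Theory}. 2nd edition, Wiley, 2006.
\bibitem[Cs\"org\H{o} and Mielniczuk(1999)]{CM} S. Cs\"org\H{o} and
J. Mielniczuk. Random-design regression under long-range dependent errors.
\emph{Bernoulli}, 5, 209--224, 1999.
\bibitem[Davydov and Tempelman(2022)]{DT} Y. Davydov and A. Tempelman.
Randomized limit theorems for stationary ergodic random processes and fields.
arXiv:2201.08981, 2022.
\bibitem[Diaconis and Freedman(1984)]{DF} P. Diaconis and D. Freedman.
Asymptotics of graphical projection pursuit.
\emph{Annals of Statistics}, 12, 793--815, 1984.
\bibitem[Ferraty and Vieu(2006)]{FV} F. Ferraty and P. Vieu.
\emph{Nonparametric Functional Data Analysis}. Springer, 2006.
\bibitem[Hsu et al.(2012)]{HKZ} D. Hsu, S. M. Kakade and T. Zhang.
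A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electronic Communications in Probability}, 17, no. 52, 2012.
\bibitem[Janson(1988)]{Janson} S. Janson.
Some pairwise independent sequences for which the central limit theorem fails.
\emph{Stochastics}, 23, 439--448, 1988.
\bibitem[Katz and Trevisan(2000)]{KT} J. Katz and L. Trevisan.
On the efficiency of local decoding procedures for error-correcting codes.
\emph{Proceedings of the 32nd ACM Symposium on Theory of Computing}, 80--86,
2000.
\bibitem[Masry(2005)]{Masry} E. Masry.
Nonparametric regression estimation for dependent functional data: asymptotic
normality. \emph{Stochastic Processes and their Applications}, 115, 155--177,
2005.
\bibitem[Mielniczuk and Wu(2004)]{MW} J. Mielniczuk and W. B. Wu.
On random-design model with dependent errors.
\emph{Statistica Sinica}, 14, 1105--1126, 2004.
\bibitem[Russo and Zou(2016)]{RZ} D. Russo and J. Zou.
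Controlling bias in adaptive data analysis using information theory.
\emph{Proceedings of AISTATS}, 2016.
\bibitem[Sudakov(1978)]{Sudakov} V. N. Sudakov.
Typical distributions of linear functionals in finite-dimensional spaces of
high dimension. \emph{Soviet Mathematics Doklady}, 19, 1578--1582, 1978.
\bibitem[Tikhomirov(1980)]{Tikhomirov} A. N. Tikhomirov.
On the convergence rate in the central limit theorem for weakly dependent
random variables. \emph{Theory of Probability and its Applications}, 25,
790--809, 1980.
\end{thebibliography}
\end{document}
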